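# The strength of arc formulations for the cardinality constrained multi-cycle problem on directed graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cardinality Constrained Multi-cycle Problem (CCMcP), the clearing problem of kidney exchange, asks for a maximum weight family of disjoint cycles, each with at most $K$ vertices, in a digraph on $n$ vertices. Its arc formulation has a weak linear relaxation, and its cycle formulation has a strong one. We study how many valid constraints are needed to close the difference, for fixed $K$ and non-negative weights. Unless stated otherwise, constraints are valid for the polytope of the complete digraph, and the variables of missing arcs are set to zero.

For $K=3$, we give one class of $2^{O(n)}$ facet-defining constraints, separable by $n$ minimum cut computations. With this class, the arc formulation has exactly the bound of the cycle formulation when the number of transplants, or a sum of patient priorities, is maximised. For general arc weights it is within a factor $3/2$. Any finite factor needs $2^{\Omega(n)}$ constraints, and any fixed factor in $[1,3/2)$ needs $2^{\Theta(n^2)}$ constraints for general arc weights. For $K\ge4$, every fixed factor needs $2^{\Theta(n^2)}$ constraints, even with unit weights. For $K\ge5$ and general arc weights, a factor $\rho$ needs $2^{\Theta(n+n^2/\rho)}$ constraints, uniformly in $\rho\ge1$. We also treat formulations written for a single digraph, and models with chains.

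**Keywords:** integer programming, polyhedral analysis, cardinality constrained cycles, kidney exchange, integrality gap

## 1. Introduction

Let $D=(V,A)$ be a loopless digraph on $n$ vertices, with a weight $w_a\ge0$ on each arc, and fix an integer $K\ge3$. A directed cycle is *short* if it has at most $K$ vertices. A *packing* is a family, possibly empty, of vertex-disjoint short cycles. The Cardinality Constrained Multi-cycle Problem (CCMcP) asks for a packing of maximum weight. The Cardinality Constrained Cycle and Chain Problem (CCCCP) also permits chains, which must start at designated vertices.

The two classical integer programs for the CCMcP use one variable per arc and one variable per short cycle, respectively [1, 2]. Mak-Hau [3] studied the CCMcP polytope in order to strengthen the arc formulation by valid and facet-defining constraints. This paper asks how far that approach can go.

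### 1.1 Kidney exchange

In a kidney exchange pool, a vertex is a patient with an incompatible donor. An arc $(i,j)$ means that donor $i$ can give to patient $j$. The operations in a cycle are carried out together, so $K$ is small, and $K=3$ is common in practice.

With *unit weights*, the objective counts transplants. With *patient weights* $w_{ij}=\pi_j$, it adds the priorities of the patients who receive a kidney. General *arc weights* can also express the quality of each match.

### 1.2 State-of-the-art formulations

Abraham et al. [1] showed that the linear programming (LP) bound of the cycle formulation dominates that of the arc formulation. Later models use further variables. Examples are the position-indexed formulation of Dickerson et al. [4], which attains the bound of the cycle formulation, and the half-cycle formulation of Delorme et al. [5]. Barkel et al. [6] give a recent survey.

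In the arc variables, Mak-Hau [3] proved that three classes of lifted path constraints are facet-defining. Lam and Mak-Hau [7] gave further constraints and used them in a branch-and-cut-and-price method. We know of no earlier result that bounds a strengthened arc formulation in terms of the cycle formulation, or that limits all possible strengthenings.

### 1.3 A brief review of related polyhedral work

Kaibel and Weltge [8] bound the size of integer programs without additional variables by *hiding sets*: sets of infeasible points, no two of which violate the same valid constraint. For the travelling salesman problem, their points are double covers of a cycle. Conforti et al. [9] bound the size of approximate descriptions by counting the points that one constraint cuts off, and deduce bounds on additional variables by projection. Our lower bounds follow this pattern, with fractional points and an entropy estimate. One construction uses unions of induced matchings, in the manner of Ruzsa and Szemerédi [10].

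Our constraints are related to the jump constraints for hop-constrained paths of Dahl and Gouveia [11]. Those for $K=3$ are also related to the star facets of the cone of undirected triangles, studied by Dukes and Garaschuk [12].

### 1.4 Contributions and outline of paper

The table gives the logarithm of the number of constraints that an arc formulation needs for its LP bound to be always within a factor $\rho\ge1$ of the cycle formulation. The constraints must be valid for the complete digraph (Definition 1).

| | Unit weights | Arc weights |
|---|---|---|
| $K=3$, fixed $\rho<3/2$ | $\Theta(n)$ | $\Theta(n^2)$ |
| $K=3$, any $\rho\ge3/2$ | $\Theta(n)$ | $\Theta(n)$ |
| $K\ge4$, fixed $\rho$ | $\Theta(n^2)$ | $\Theta(n^2)$ |
| $K\ge5$, any $\rho$ | not determined | $\Theta(n+n^2/\rho)$ |

Thus, for $K=3$ and unit weights, a single class of facets recovers the full strength of the cycle formulation. The same class does so for patient weights.

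For $K\ge4$ no comparable class exists. A class indexed by a bounded number of paths, vertex sets or vertex partitions has $2^{O(n\log n)}$ members. No finite list of such classes gives a bounded factor.

Section 2 states the main theorem and presents the constraints. Section 3 proves the lower bounds. Section 4 treats the CCCCP, and Section 5 lists the cases left open.

## 2. The Cardinality Constrained Multi-cycle Problem

### 2.1 The arc and cycle formulations

Vectors are indexed by the arcs of the complete digraph on $V$. We write $e_a$ for a unit vector and $e(C)$ for the incidence vector of an arc set $C$. We write $x(T,U)$ for the sum of $x$ over the arcs from $T$ to $U$, and $d_x(v)=x(\delta^+(v))$ for the *degree* of $v$. A *circulation* is a vector that satisfies flow balance.

Let $P_{n,K}$ be the convex hull of the packings of the complete digraph. Let $\Gamma$ be the cone generated by its short cycles. Logarithms are to base 2, and implied constants may depend on $K$.

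**Model 1** (LP relaxation of the cycle formulation [1, 2]). With $C$ ranging over the short cycles of $D$,
$$\mathrm{CF}(D,w)=\max\Big\{\sum_C w(C)\lambda_C:\ \lambda\ge0,\ \sum_{C\ni v}\lambda_C\le1\ \ \forall v\in V\Big\}.$$

We call $\sum_{C\ni v}\lambda_C$ the *load* of $v$. Equivalently, $\mathrm{CF}(D,w)$ is the maximum of $w\cdot x$ over the $x\in\Gamma$ that are supported on $A$ and have all degrees at most 1.

The classical arc formulation consists of
$$x\ge0,\qquad x(\delta^+(v))=x(\delta^-(v))\le1\quad\forall v\in V, \tag{1}$$
together with one constraint for each path on $K+1$ vertices. We allow any valid constraints.

**Definition 1.** An *arc formulation* is a finite system $Q$ of linear inequalities valid for $P_{n,K}$. Its size $|Q|$ is the number of inequalities. Its bound is
$$\mathrm{LP}_Q(D,w)=\sup\{w\cdot x:\ x\text{ satisfies }Q,\ x_a=0\ \ \forall a\notin A\}.$$
It has *ratio* $\rho$ if $\mathrm{LP}_Q(D,w)\le\rho\,\mathrm{CF}(D,w)$ for every $D$ on $V$ and every $w\ge0$. Let $N_K(n,\rho)$ be the least size of an arc formulation with ratio $\rho$. Define $N^{u}_K(n,\rho)\le N_K(n,\rho)$ in the same way, using unit weights only.

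**Theorem 1.** *Fix $K\ge3$, and let $1\le\rho<\infty$.*

1. *$\log N^u_3(n,\rho)=\Theta(n)$, uniformly in $\rho$.*
2. *$\log N_3(n,\rho)=\Theta(n)$ uniformly in $\rho\ge3/2$, and $\log N_3(n,\rho)=\Theta(n^2)$ for each fixed $\rho<3/2$.*
3. *If $K\ge4$ and $\rho$ is fixed, then $\log N^u_K(n,\rho)$ and $\log N_K(n,\rho)$ are both $\Theta(n^2)$.*
4. *If $K\ge5$, then $\log N_K(n,\rho)=\Theta(n+n^2/\rho)$, uniformly in $\rho$.*

We first record two standard ways of passing from $\Gamma$ to $P_{n,K}$.

**Lemma 1.**

*(a) If $x\in\Gamma$ has all degrees at most $1/K$, then $x\in P_{n,K}$.*

*(b) Let $K=3$. For each $\varepsilon>0$ there is $\delta>0$, independent of $n$, with the following property. If a rational $x\in\Gamma$ has all degrees at most 1 and all entries at most $\delta$, then $x/(1+\varepsilon)\in P_{n,3}$.*

*Proof.* Write $x=\sum_C\lambda_Ce(C)$ with $\lambda\ge0$.

(a) The cycles that meet a given cycle $C$, including $C$, have total weight at most 1. We can therefore choose, one cycle at a time, sets $I_C\subseteq[0,1]$ of measure $\lambda_C$ that are disjoint for intersecting cycles. For uniform $\theta\in[0,1]$, the cycles with $\theta\in I_C$ form a packing with expected incidence vector $x$.

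(b) We use the theorem of Pippenger and Spencer [13], in the form given by Kahn [14]. For each $\varepsilon>0$ there is $\delta>0$ such that the following holds for large $M$. If a hypergraph has edges of size at most 3, possibly repeated, with every vertex in at most $M$ edges and every pair in at most $2\delta M$ edges, then its edges split into at most $(1+\varepsilon)M$ matchings.

Take $\lambda$ rational, let $M$ be a large common denominator, and take $M\lambda_C$ copies of each cycle. Any two vertices of a short cycle are adjacent on it, so a pair $\{u,v\}$ lies in at most $M(x_{uv}+x_{vu})\le2\delta M$ copies. Hence $Mx$ is a sum of at most $(1+\varepsilon)M$ packings. The claim follows because $0\in P_{n,3}$. □

Let $\mathrm{OPT}$ denote the integer optimum. Part (a) gives $\mathrm{OPT}\le\mathrm{CF}\le K\cdot\mathrm{OPT}$. Ratio and integrality gap therefore agree up to a factor $K$. In particular, all our lower bounds apply to formulations with integrality gap at most $\rho$.

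### 2.2 Polyhedral results for $K=3$

**Lemma 2.** *For $v\in V$ and disjoint $T,U\subseteq V\setminus\{v\}$, the* wedge constraint
$$x(v,T)+x(U,v)\le x(\delta^+(v))+x(T,U) \tag{2}$$
*is valid for $\Gamma$ when $K=3$, and hence for $P_{n,3}$.*

*Proof.* It is enough to check one short cycle through $v$. If its left-hand side is 2, then the successor of $v$ is in $T$ and the predecessor is in $U$. These vertices are distinct, so the cycle is a triangle whose third arc goes from $T$ to $U$. □

Put $Z=V\setminus(T\cup U\cup\{v\})$. If $T$ or $U$ is empty, (2) follows from (1). If $Z$ is empty, flow balance on $T$ turns (2) into $x(U,T)\ge0$. All other wedge constraints define facets.

**Theorem 2.** *If $T$, $U$ and $Z$ are non-empty, then (2) is facet-defining for $P_{n,3}$.*

*Proof.* Fix $r\in Z$. The face defined by (2) contains 0 and does not contain the 2-cycle $(r,v)$. Let $c$ be a linear form that vanishes on this face. By adding flow balance equations, we may assume that $c_{ra}=0$ for all $a\ne r$.

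The 2-cycles $(r,a)$ with $a\neq v$ are tight. So are the triangles $(r,a,b)$ that avoid $v$ and have $(a,b)\notin T\times U$. Hence $c$ vanishes on every arc that avoids $v$ and lies outside $T\times U$.

Put $\mu=c_{vr}$, let $t\in T$ and $u\in U$, and read $(v,a,a)$ as a 2-cycle. The following cycles are tight, and they determine the remaining coefficients in turn.

- $(v,t,r)$ gives $c_{vt}=0$.
- $(v,t,b)$ gives $c_{bv}=0$ for $b\in T\cup Z$.
- $(v,r,u)$ gives $c_{uv}=-\mu$.
- $(v,a,u)$ gives $c_{va}=\mu$ for $a\in U\cup Z$.
- $(v,t,u)$ gives $c_{tu}=\mu$.

Thus $c$ is $\mu$ times the slack of (2). □

**Model 2** (The wedge formulation). Maximise $w\cdot x$ subject to (1) and all constraints (2).

The model has at most $n3^{n-1}+O(n^2)$ constraints. To separate them, let $x$ satisfy (1) and fix $v$. Form a network with a source, a sink, and nodes $a',a''$ for each $a\ne v$. Its capacities are:

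- $x_{va}$ from the source to $a'$;
- $x_{bv}$ from $b''$ to the sink;
- $x_{ab}$ from $a'$ to $b''$ if $a\ne b$, and $\infty$ if $a=b$.

Given a cut, let $T$ index the nodes $a'$ on the source side and $U$ the nodes $b''$ on the sink side. The cut is finite exactly when $T\cap U=\emptyset$. Its capacity is then
$$2d_x(v)-x(v,T)-x(U,v)+x(T,U).$$
Hence all wedge constraints at $v$ hold if and only if the network has a flow of value $d_x(v)$. One minimum cut computation per vertex therefore separates the class.

**Theorem 3.** *Let $K=3$, and let $x$ be a feasible point of Model 2 supported on $A$.*

*(a) Model 1 has a feasible solution with load exactly $d_x(v)$ at every $v$.*

*(b) Model 1 has a feasible solution $\lambda$ with load at most $d_x(v)$ at every $v$ and $\sum_C\lambda_Ce(C)\ge\frac23x$.*

*Consequently, the bound of Model 2 equals $\mathrm{CF}(D,w)$ for patient weights, and is at most $\frac32\mathrm{CF}(D,w)$ for all $w\ge0$.*

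*Proof.* The maximum flow in the network of $v$ gives numbers $f^v_{ab}\ge0$ with
$$\sum_bf^v_{ab}=x_{va},\qquad\sum_af^v_{ab}=x_{bv}. \tag{3}$$
If $f^v_{ab}>0$, then $(v,a,b)$ is a short cycle of $D$, namely a 2-cycle when $a=b$ and a triangle otherwise.

(b) For all $v,a,b$, add $f^v_{ab}/3$ to the weight of the cycle $(v,a,b)$. An arc $(i,j)$ receives $x_{ij}/3$ from $v=i$, and again from $v=j$. A vertex $u$ receives load $d_x(u)/3$ from $v=u$, and at most $(x_{uv}+x_{vu})/3$ from each other $v$. Its total load is at most $d_x(u)$.

(a) Let $c\in\mathbb R^V$ have a non-negative sum on the vertices of every short cycle of $D$. By Farkas' lemma, it suffices to prove that $\sum_vc_vd_x(v)\ge0$. Define
$$g(s,t)=\begin{cases}t-s,&st\ge0,\\ \operatorname{sgn}(t)\max\{|s|,|t|\},&st<0.\end{cases}$$
Then $g(t,s)=g(-s,-t)=-g(s,t)$. Also, $g(s,-s)=-s$, and $g$ is non-decreasing in its second argument.

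We claim that $g(s,t)+g(s,u)=-2s$ whenever $s+t+u=0$. This is clear for $s=0$, and by changing signs we may assume $s>0$. If $t,u\le0$, both terms equal $-s$. Otherwise, say $t>0$, and then the terms are $t-s$ and $-(s+t)$. This proves the claim.

By monotonicity, $2s+g(s,t)+g(s,u)\ge0$ whenever $s+t+u\ge0$. Since $g(s,-s)=-s$, the same inequality holds whenever $t=u$ and $s+t\ge0$. These two cases cover the triangles and the 2-cycles of $D$. Using (3), we obtain
$$\begin{aligned}0&\le\sum_{v,a,b}f^v_{ab}\big(2c_v+g(c_v,c_a)+g(c_v,c_b)\big)\\&=2\sum_vc_vd_x(v)+\sum_{(i,j)}x_{ij}\big(g(c_i,c_j)+g(c_j,c_i)\big)\\&=2\sum_vc_vd_x(v).\end{aligned}$$

With patient weights, the objective depends only on the degrees, so (a) shows that the bound of Model 2 is at most $\mathrm{CF}$. Lemma 2 gives the reverse inequality. The factor $3/2$ follows from (b). □

### 2.3 Valid constraints for general $K$

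The first bound is the usual volume estimate for the facets of a lattice polytope; see Ziegler [15].

**Proposition 1.** $N_K(n,1)\le2^{O(n^2)}$.

*Proof.* A description of $\Gamma$, together with the degree constraints, has ratio 1. The facets of $\Gamma$ correspond to facets of the convex hull of 0 and the short cycles.

Let $d\le n^2$ be the dimension of this polytope, and project it injectively onto $d$ coordinates. The image is a lattice polytope in $\{x\ge0:\sum_ax_a\le K\}$, so its volume is at most $K^d/d!$. A triangulation on its vertices has at most $K^d$ full-dimensional simplices. Hence there are at most $(d+1)K^d$ facets. The linear span of $\Gamma$ needs at most $n^2$ equations. □

For larger ratios we use an explicit class.

**Definition 2.** Let $S,T\subseteq V$ be disjoint. For each $t\in T$, let $\ell_t:V\setminus S\to\{0,\dots,K\}$ satisfy $\ell_t(t)=0$. Among the arcs that avoid $S$, define
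$$F=\{(t,u):t\in T,\ \ell_t(u)=K\},\qquad B=\{(a,b):\ell_t(a)\ge\ell_t(b)+2\text{ for some }t\in T\}.$$

**Lemma 3.** *The following constraint is valid for $P_{n,K}$:*
$$x(F)\le(K-2)|S|+K\,x(B). \tag{4}$$

*Proof.* At most $|S|$ cycles of a packing meet $S$, and each of them has at most $K-2$ arcs in $F$. Now take a short cycle that avoids $S$ and contains $(t,u)\in F$. It returns from $u$ to $t$ in at most $K-1$ steps, while $\ell_t$ falls by $K$. It therefore contains an arc of $B$, and it has at most $K$ arcs in $F$. □

**Theorem 4.** *Let $1\le p\le n$ be an integer. Let $Q$ consist of (1) and all constraints (4) with $|T|\le p$. Then $|Q|\le2^{O(pn)}$ and $\mathrm{LP}_Q\le K^2(n/p)\,\mathrm{OPT}$ for all $D$ and all $w\ge0$.*

*Proof.* There are at most $3^n(K+1)^{pn}$ constraints (4) in $Q$. Let $x$ satisfy $Q$ and be supported on $A$. For $S\subseteq V$, let $A_S$ be the set of arcs of $D$ that lie on no short cycle of $D-S$. We first show that
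$$x(A_S)\le K(n/p)|S|. \tag{5}$$

Let $A'_S$ consist of the arcs of $A_S$ that avoid $S$. Let $T$ consist of the $\min\{p,n-|S|\}$ vertices outside $S$ with the largest outflow on $A'_S$. Let $\ell_t(u)$ be the distance from $u$ to $t$ in $D-S$, truncated at $K$.

Then $B\cap A=\emptyset$, and $F\cap A$ consists of the arcs of $A'_S$ with tail in $T$. By (4),
$$(p/n)\,x(A'_S)\le x(F)\le(K-2)|S|.$$
The arcs that meet $S$ carry at most $2|S|$, and (5) follows.

Build a packing greedily, always adding a short cycle, disjoint from the earlier ones, whose heaviest arc is as heavy as possible. For $\theta\ge0$, let $k_\theta$ count the chosen cycles that have an arc of weight above $\theta$. Let $S_\theta$ be the set of their vertices. By the greedy rule, every arc of weight above $\theta$ lies in $A_{S_\theta}$. Thus
$$w\cdot x\le\int_0^\infty x(A_{S_\theta})\,d\theta\le K^2\frac np\int_0^\infty k_\theta\,d\theta\le K^2\frac np\,\mathrm{OPT}.\qquad\square$$

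For $\rho\ge K^2$, take $p=\lceil K^2n/\rho\rceil$. For smaller $\rho$, use Proposition 1. This gives $\log N_K(n,\rho)=O(n+n^2/\rho)$. Together with Theorem 3, it proves every upper bound in Theorem 1.

## 3. Lower bounds for arbitrary valid constraints

Each lower bound uses a family of fractional points that a strong formulation must cut off. We show that the average of any sufficiently large subfamily lies in $P_{n,K}$. No single valid constraint can then cut off many of the points.

### 3.1 Preliminaries

A random element of $\mathbb Z_q$ is *$\varepsilon$-biased* if the probability of some value differs from $1/q$ by more than $\varepsilon$. A subset of a finite set $\Omega$ is *$m$-large* if it has at least $2^{-m}|\Omega|$ elements.

**Lemma 4.**

*(a) Suppose that none of the points $x(\omega)$, $\omega\in\Omega$, satisfies the arc formulation $Q$. If their average over every $m$-large subset lies in $P_{n,K}$, then $\log|Q|>m$.*

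*(b) Let $\xi_1,\dots,\xi_k:\Omega\to\mathbb Z_q$ be independent and uniform under the uniform distribution on $\Omega$. Under the uniform distribution on an $m$-large subset, at most $m/\varepsilon^2$ of them are $\varepsilon$-biased.*

*Proof.* (a) Some constraint is violated by at least $|\Omega|/|Q|$ of the points, and hence by their average.

(b) Each value of $(\xi_1,\dots,\xi_k)$ has probability at most $2^mq^{-k}$. Subadditivity of entropy gives $\sum_i(\log q-H(\xi_i))\le m$. By Pinsker's inequality, each $\varepsilon$-biased variable contributes at least $\varepsilon^2$ to this sum. □

**Lemma 5.** *Let $y\ge0$ be a circulation, and let $R$ be a non-empty vertex set. Suppose that $y_{cv},y_{vc}\ge\theta$ for all $c\in R$ and $v\ne c$, and that*
$$\sum_u(y_{vu}-y_{uv})_+\le\theta|R|/2\qquad\text{for every vertex }v.$$
*Then $y$ is a non-negative combination of 2-cycles and triangles.*

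*Proof.* Put $z_{uv}=(y_{uv}-y_{vu})_+$. Since $y-z$ is symmetric, $z$ is a circulation.

Fix $c\in R$. For every arc $(u,v)$, take the triangle $(c,u,v)$ with weight $z_{uv}$, using the 2-cycle $(u,v)$ instead if $c\in\{u,v\}$. These cycles sum to
$$z+\sum_{v\ne c}d_z(v)(e_{cv}+e_{vc}).$$
Their average over $c\in R$ is $z+\sigma$, where $\sigma$ is symmetric, is supported on the arcs that meet $R$, and has entries at most $\theta$. The remainder $y-z-\sigma$ is symmetric and non-negative, so it is a non-negative combination of 2-cycles. □

We also use two linear operations on circulations, applied at the same time to the underlying digraph.

- *Copying* replaces a vertex by $t$ copies and divides the value of each incident arc equally among them. It preserves membership in $\Gamma$, divides the degree of that vertex by $t$, and leaves the other degrees unchanged.
- *Stretching* replaces a vertex by a directed path. Incoming arcs enter the first vertex, outgoing arcs leave the last, and each path arc carries the old degree. It maps cycles to cycles and preserves degrees.

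Constructions on fewer than $n$ vertices are padded with zeros.

### 3.2 Finite ratios

**Theorem 5.** *For $K\ge3$, $\log N^u_K(n,\rho)=\Omega(n)$, uniformly in $\rho<\infty$.*

*Proof.* Put $q=K+1$. We may assume that $q$ divides $n$. Call $\omega\in\mathbb Z_q^V$ *balanced* if it takes each value $n/q$ times. At least a fraction $(n+1)^{-q}$ of all $\omega$ are balanced.

For balanced $\omega$, let $D_\omega$ consist of the arcs $(a,b)$ with $\omega_b=\omega_a+1$. This digraph has no short cycle. A formulation $Q$ with finite ratio must therefore cut off the circulation $x(\omega)=e(D_\omega)/(Kn)$.

Put $m=\log|Q|+q\log(n+1)$. One constraint cuts off $x(\omega)$ for a set of balanced $\omega$ that is $m$-large in $\mathbb Z_q^V$. Let $\omega$ be uniform on this set, and put $y=\mathbb E\,e(D_\omega)$. Then $y/(Kn)\notin P_{n,K}$.

Let $\varepsilon=1/(32q)$, and suppose that $m\le\varepsilon^3n/2$. Call a pair $\{a,b\}$ *bad* if $\omega_b-\omega_a$ is $\varepsilon$-biased. The differences along the edges of a forest are independent and uniform on $\mathbb Z_q^V$. By Lemma 4(b), a spanning forest of the graph of bad pairs has at most $\varepsilon n/2$ edges. Hence at most $\varepsilon n$ vertices belong to bad pairs.

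Let $R$ be the set of the other vertices, and put $\theta=1/(2q)$. Every arc that meets $R$ has $y$-value at least $\theta$. Moreover,
$$\sum_u(y_{vu}-y_{uv})_+\le2\varepsilon n+\varepsilon n\le\theta|R|/2.$$
Lemmas 5 and 1(a) give $y/(Kn)\in P_{n,K}$, a contradiction. Thus $m>\varepsilon^3n/2$. □

### 3.3 Fixed ratios

The bounds for $K=3$ and for $K\ge4$ come from the same digraph.

**Lemma 6.** *For each $\eta\in(0,1)$ there are $\gamma>0$ and an integer $r_0\ge1/\eta$ with the following property. For each $r=2^kr_0$, $k\ge0$, there is a digraph $H$ with vertex classes $X,Y,Z$ of size $r$. Its arcs go from $X$ to $Y$, from $Y$ to $Z$, and from $Z$ to $X$. Its set $\mathcal T$ of triangles satisfies:*

1. *Every vertex lies in $r/2$ triangles.*
2. *Every arc lies in at most $\eta r$ triangles, and every arc that meets $Z$ lies in exactly one.*
3. *If $\mathcal B\subseteq\mathcal T$ and $|\mathcal B|\le\gamma r^2$, then one vertex of each triangle of $\mathcal B$ can be chosen as its centre so that every vertex is a non-central vertex of at most $\eta r$ triangles of $\mathcal B$.*

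*Proof.* Fix an integer $\Delta\ge4/\eta^2$. By the 2-lift construction of Marcus et al. [16], for every $k\ge0$ there is a simple $\Delta$-regular bipartite graph $G$, with sides $X_0,Y_0$ of size $g=2^k\Delta$, whose second largest eigenvalue is at most $2\sqrt{\Delta-1}$. By the expander mixing lemma, any $s\le4g/\sqrt\Delta$ vertices of $G$ span at most
$$\Delta s^2/(4g)+\sqrt\Delta\,s\le2\sqrt\Delta\,s \tag{6}$$
edges. Colour the edges of $G$ properly with colours $1,\dots,\Delta$.

Put $X=X_0\times\mathbb Z_2^\Delta$, $Y=Y_0\times\mathbb Z_2^\Delta$ and $r=2^\Delta g$. For each edge $ab$ of colour $i$, with $a\in X_0$, and each $\xi\in\mathbb Z_2^\Delta$, add an arc from $(a,\xi)$ to $(b,\xi')$, where $\xi'$ is $\xi$ with coordinate $i$ changed. Put this arc in the set $M_{i,\xi_i}$.

Each of these $2\Delta$ sets is a matching of size $r/2$. Each is also induced, because an arc from a tail of $M_{i,\beta}$ to a head of $M_{i,\beta}$ must change coordinate $i$.

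For each matching, create $r/(2\Delta)$ vertices of $Z$. Each of them receives an arc from every head of the matching and sends an arc to every tail. A triangle then consists of an arc of one matching and a vertex of $Z$ created for that matching. Properties 1 and 2 follow.

For property 3, call a vertex *heavy* if it lies in more than $\eta r$ triangles of $\mathcal B$. There are at most $3\gamma r/\eta$ heavy vertices. Choose $\gamma$, depending only on $\eta$, so that this number is at most $\min\{\eta r,4g/\sqrt\Delta\}$. By (6), the projections to $G$ of the heavy vertices of $X\cup Y$ can be ordered so that each has at most $4\sqrt\Delta$ later neighbours.

Choose the centre of a triangle as follows. If its vertices in $X$ and $Y$ are both heavy, take the one with the later projection. If only one of these two is heavy, take that one. Otherwise take the vertex in $Z$.

Only heavy vertices need checking. A heavy vertex of $X\cup Y$ is non-central at most $4\sqrt\Delta\cdot r/(2\Delta)\le\eta r$ times. A heavy vertex of $Z$ is non-central only in triangles that contain another heavy vertex. It shares at most one triangle with each such vertex, so this happens at most $\eta r$ times. □

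**Definition 3.** Replace each vertex $v$ of $H$ by two vertices $v^0,v^1$, said to lie *over* $v$. For a triangle $\tau=(a,b,c)\in X\times Y\times Z$ and $\beta\in\mathbb Z_2$, let $C^\beta_\tau$ be the hexagon with arcs
$$a^i\to b^i\to c^{i+\beta}\to a^{i+1}\qquad(i\in\mathbb Z_2).$$
For $\omega\in\mathbb Z_2^{\mathcal T}$, put $y(\omega)=\sum_\tau e(C_\tau^{\omega_\tau})$. Let $D_\omega$ be the support of $y(\omega)$.

The circulation $y(\omega)$ has degree $r/2$ at each of the $6r$ vertices, and its entries are at most $\eta r$. By property 2, the only arcs of $D_\omega$ over a triangle $\tau$ are those of $C_\tau^{\omega_\tau}$. Hence $D_\omega$ has no triangle, and each of its cycles goes round the three classes at least twice.

**Lemma 7.** *Let $\omega$ be uniform on a $(\gamma\eta^2r^2)$-large subset of $\mathbb Z_2^{\mathcal T}$. Then*
$$\mathbb E\,y(\omega)=y'+\sum_\tau\delta_\tau e(C_\tau),$$
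*where $y'$ is a non-negative combination of triangles lying over triangles of $H$, $\delta_\tau\in[0,1]$, and $C_\tau\in\{C^0_\tau,C^1_\tau\}$. Moreover, centres can be chosen for all $\tau\in\mathcal T$ so that, for every vertex $v$ of $H$,*
$$\sum_{\tau\ni v:\ v\text{ is not the centre of }\tau}\delta_\tau\le2\eta r. \tag{7}$$

*Proof.* The vector $e(C_\tau^0)+e(C_\tau^1)$ is the sum of the four triangles $(a^i,b^i,c^j)$. This gives the decomposition, with $\delta_\tau=|2\Pr[\omega_\tau=0]-1|$.

By Lemma 4(b), at most $\gamma r^2$ coordinates are $\eta$-biased. Choose the centres of these triangles by property 3, and the other centres arbitrarily. The biased triangles contribute at most $\eta r$ to (7). The others contribute at most $2\eta\cdot r/2$. □

**Theorem 6.** *For fixed $K\ge4$ and fixed $\rho\ge1$, $\log N^u_K(n,\rho)=\Omega(n^2)$.*

*Proof.* Take $\eta<1/(10K^2\rho)$ and an admissible $r$ with $n/(4K)<r\le n/(2K)$. Modify $y(\omega)$ in three steps.

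1. Stretch every vertex over $Z$ to a path with $K-3$ vertices. There are now $2(K-1)r$ vertices.
2. Add a vertex $s$, joined to every other vertex in both directions by arcs of value $2\eta r$.
3. Replace $s$ by $t=\lceil4K\eta r\rceil\le5K\eta r$ copies.

There are at most $2Kr\le n$ vertices, and all degrees are at most $r$. Divide by $Kr$, and call the result $x(\omega)$.

Consider the support of $x(\omega)$, with unit weights. A cycle that avoids the copies of $s$ has at least $2K-2>K$ vertices. Hence $\mathrm{CF}\le Kt<r/(2\rho)$. The entries of $x(\omega)$ sum to at least $(K-1)r/K\ge r/2$. A formulation with ratio $\rho$ therefore cuts off every $x(\omega)$.

Now take an average as in Lemma 7, after steps 1 and 2. The triangles of $y'$ have become cycles with $K-1$ vertices. Cut each stretched hexagon $C_\tau$ at every vertex that lies over a non-central vertex of $\tau$. The pieces are paths with at most $K-1$ vertices, since $K\ge4$. Close each piece through $s$, and give the resulting short cycle weight $\delta_\tau$.

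Each cut vertex starts one piece and ends one piece. Hence, for every vertex $v$, the arcs $(s,v)$ and $(v,s)$ are used equally. By (7), they are used to an extent of at most $2\eta r$. What remains is a non-negative combination of 2-cycles.

The average therefore lies in $\Gamma$. After copying and scaling, it lies in $P_{n,K}$ by Lemma 1(a). Lemma 4(a) gives $\log|Q|>\gamma\eta^2r^2$. □

**Theorem 7.** *For fixed $1\le\rho<3/2$, $\log N_3(n,\rho)=\Omega(n^2)$. This holds even if only the complete digraph and weights in $\{0,1\}$ are considered.*

*Proof.* Choose $\varepsilon>0$ with $\rho(1+\varepsilon)^2<3/2$, and take $\delta$ from Lemma 1(b). Choose $\eta\le\delta/4$ so that $\theta=4\sqrt\eta$ is rational and at most $\min\{1,\varepsilon/12\}$. Take an admissible $r$ with $n/12<r\le n/6$.

Let $\mathbf 1$ be the vector with value 1 on every arc among the $6r$ vertices of Definition 3. Put
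$$x(\omega)=\frac{y(\omega)+\theta\mathbf 1}{(1+\varepsilon)(r/2+6\theta r)}.$$
Give weight 1 to the arcs of $D_\omega$, and weight 0 to all other arcs of the complete digraph. Since $D_\omega$ has no short cycle, the weight of a short cycle is at most $2/3$ times the number of its vertices in $D_\omega$. Hence $\mathrm{CF}\le4r$. On the other hand,
$$w\cdot x(\omega)\ge6r/(1+\varepsilon)^2>4\rho r.$$
Every $x(\omega)$ must therefore be cut off.

The vector $(1+\varepsilon)x(\omega)$ is rational, with degrees at most 1 and entries at most $4\eta\le\delta$. By Lemmas 1(b), 4(a) and 7, the bound $\log|Q|>\gamma\eta^2r^2$ follows once we show that
$$\sum_\tau\delta_\tau e(C_\tau)+\theta\mathbf 1\in\Gamma. \tag{8}$$

For each of the $6r$ vertices $v$, consider the weighted hexagons $C_\tau$ for which $v$ lies over the centre of $\tau$. Let $\alpha_v(b)$ be their total value on $(b,v)$, and $\beta_v(a)$ their total value on $(v,a)$. Put $\kappa_v=\sum_b\alpha_v(b)=\sum_a\beta_v(a)$. By (7),
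$$\sum_v\alpha_v(b)\le2\eta r,\qquad\sum_v\beta_v(a)\le2\eta r. \tag{9}$$

For each $v$ with $\kappa_v\ge\sqrt\eta\,r$, subtract from the vector in (8) the triangles $(b,v,a)$, with weights $\alpha_v(b)\beta_v(a)/\kappa_v$. They use exactly $\alpha_v$ and $\beta_v$ on the arcs at $v$. No arc of a hexagon joins the two vertices over its centre, so no part of a hexagon is used twice.

Let $\varphi_{ab}$ be the total use of the closing arc $(a,b)$. By (9), all in-degrees and out-degrees of $\varphi$ are at most $2\eta r$.

The classes of $a$ and $b$ determine the class of $v$, and one of the three vertices lies over $Z$. By property 2, for fixed $(a,b)$ either $\alpha_v(b)\le1$ for all contributing $v$, or $\beta_v(a)\le1$ for all contributing $v$. With (9), this gives
$$\varphi_{ab}\le\frac{2\eta r}{\sqrt\eta\,r}=\frac\theta2.$$

The remainder is a circulation $z=\theta\mathbf 1-\varphi+\psi$, where $\psi\ge0$ is the unused part of the hexagons. By (7) and the choice of threshold, $d_\psi(v)\le2\eta r+\sqrt\eta\,r$. All entries of $z$ among the $6r$ vertices are at least $\theta/2$, and
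$$\sum_u(z_{vu}-z_{uv})_+\le\sum_u(\psi_{vu}+\varphi_{uv})\le5\sqrt\eta\,r\le\frac\theta2\cdot\frac{6r}2.$$
Lemma 5, applied to these $6r$ vertices with all of them in $R$, proves (8). □

### 3.4 Arbitrary ratios

**Theorem 8.** *For $K\ge5$, $\log N_K(n,\rho)=\Omega(n+n^2/\rho)$, uniformly in $\rho\ge1$. Weights in $\{0,1\}$ suffice.*

*Proof.* Let $r$ be the largest even integer that is at most $n/(2K)$. Let $t\ge0$ be the largest integer strictly below $r/(6K^2\rho)$. In what follows, $i,j\in\{1,\dots,r\}$ and $a,b\in\mathbb Z_2$.

Take disjoint paths $L_{ia}$ with $K-3$ vertices, each running from $u_{ia}$ to $v_{ia}$. Take further vertices $z_{jb}$, $h$, $h'$ and $s$. For $\omega\in\mathbb Z_2^{r\times r}$, define $y(\omega)$ as follows.

| Arcs | Value |
|---|---|
| $(v_{ia},z_{j,a+\omega_{ij}})$ and $(z_{j,a+\omega_{ij}+1},u_{ia})$ | $1$ |
| arcs of $L_{ia}$ | $r/4$ |
| $(h,v_{ia})$ and $(u_{ia},h')$ | $3r/4$ |
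| $(z_{jb},h)$ and $(h',z_{jb})$ | $r$ |
| $(h,h')$ | $r^2/2$ |
| $(s,z_{jb})$ and $(z_{jb},s)$ | $t$ |

This is a circulation. Replace each of $h,h'$ by $r$ copies, and $s$ by $t$ copies, deleting $s$ if $t=0$. There are at most $2Kr$ vertices, and all degrees are at most $3r$. Divide by $3Kr$ to obtain $x(\omega)$.

*The points must be cut off.* In the support of $x(\omega)$, give weight 1 to the first arc of each $L_{ia}$, and weight 0 to all other arcs. Then $w\cdot x(\omega)=r/(6K)$.

Delete the copies of $s$, and regard each $L_{ia}$ as a single arc. All arcs now follow the cyclic order of the vertex types $\{u,h\}$, $\{v,h'\}$, $\{z\}$. Moreover, no $(u_{ia},v_{ia})$ lies in a triangle. A cycle that contains $L_{ia}$ and avoids the copies of $s$ therefore has at least $6+(K-5)>K$ vertices. Hence $\mathrm{CF}\le Kt<r/(6K\rho)$, and $x(\omega)$ must be cut off.

*Large averages are feasible.* Let $\omega$ be uniform on an $m$-large subset, where $m=r(t+1)/32$. Call $i$ *bad* if more than $r/2$ of the variables $\omega_{ij}$ are $\frac14$-biased. By Lemma 4(b), there are at most $16m=r(t+1)/2$ biased variables, so at most $t$ indices are bad. We decompose $\mathbb E\,y(\omega)$ before copying.

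1. For each $i$ that is not bad, choose $r/2$ indices $j$ with $\omega_{ij}$ unbiased. For these $j$ and all $a,b$, the arcs $(v_{ia},z_{jb})$ and $(z_{jb},u_{ia})$ have value at least $1/4$. Subtract the cycles $(L_{ia},z_{jb})$ with weight $1/4$.
2. For each bad $i$, all $j,a$ and all $\beta\in\mathbb Z_2$, subtract the $K$-cycle $(s,z_{j,a+\beta+1},L_{ia},z_{j,a+\beta})$ with weight $\Pr[\omega_{ij}=\beta]/4$. Each bad index uses exactly $1/4$ on every arc at $s$. Remove the rest of those arcs as 2-cycles.
3. All the paths are now exhausted. Remove what remains on each $(v_{ia},z_{jb})$ by the triangle through $h$, and what remains on each $(z_{jb},u_{ia})$ by the triangle through $h'$. This uses exactly $3r/4$ on $(h,v_{ia})$ and $(u_{ia},h')$. It uses at most $r$ on $(z_{jb},h)$ and $(h',z_{jb})$.
4. The remainder is a non-negative circulation on the arcs $(z_{jb},h)$, $(h,h')$ and $(h',z_{jb})$. It is a non-negative combination of triangles.

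The average lies in $\Gamma$. Lemmas 1(a) and 4(a) now give
$$\log|Q|>\frac{r(t+1)}{32}\ge\frac1{32}\max\Big\{r,\ \frac{r^2}{6K^2\rho}\Big\}.\qquad\square$$

Theorems 5–8 give all the lower bounds in Theorem 1, whose proof is now complete. They also limit models with few additional variables.

**Corollary 1.** *Consider a system of polynomially many inequalities in the arc variables and $p$ further real variables. Suppose that its projection contains $P_{n,K}$ and has ratio $\rho$. If $K\ge4$ and $\rho$ is fixed, then $p=\Omega(n^2/\log n)$. If $K\ge5$ and $p=O(n)$, then $\rho=\Omega(n/\log n)$.*

*Proof.* Let the system have $M$ inequalities. An extreme ray of its projection cone has at most $p+1$ non-zero entries and is determined by its support. The projection is therefore described by at most $(M+1)^{p+1}$ inequalities. Apply Theorems 6 and 8. □

### 3.5 Formulations written for a single digraph

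One may also choose the constraints after seeing $D$. A *formulation for $D$* is a system in the variables $x_a$, $a\in A$, that is valid for the packings of $D$. It has ratio $\rho$ if its bound is at most $\rho\,\mathrm{CF}(D,w)$ for all $w\ge0$. For fixed $\rho\ge K^2$, this freedom lowers the worst-case size to $2^{\Theta(n)}$, but no further.

**Theorem 9.** *Let $K\ge3$.*

*(a) Every digraph has a formulation with ratio $K^2$ and at most $2^n+|A|$ constraints.*

*(b) For large $n$ and $1\le\rho\le n^{1/5}$, there is a digraph on $n$ vertices for which every formulation with ratio $\rho$ has $2^{\Omega(n/\rho^5)}$ constraints.*

*Proof.* (a) Take $x\ge0$ and $x(A_S)\le K|S|$ for all $S\subseteq V$, with $A_S$ as in Theorem 4. These constraints are valid, because every short cycle of $D$ with an arc in $A_S$ meets $S$. The greedy argument of Theorem 4 gives ratio $K^2$.

(b) Put $k=\lfloor15K\rho\rfloor+1$, $r=\lfloor n/(3Kk^2)\rfloor$ and $I=\{1,\dots,r\}\times\mathbb Z_k$. For $i,j\in I$ and $a,c\in\mathbb Z_k$, take vertices $u_{ia},v_{jc},z_{ic},z'_{ja}$. Take also $s,h,h'$. Call $z_{ic}$, $z'_{ja}$ and $s$ the *middle* vertices. Define arcs with the following capacities $\kappa$.

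| Arcs | Capacity |
|---|---|
| $(v_{jc},z_{ic})$ and $(z'_{ja},u_{ia})$ | $2/k$ |
| $(z_{ic},u_{ia})$ and $(v_{jc},z'_{ja})$ | $2r/k$ |
| $(v_{jc},s)$ and $(s,u_{ia})$ | $r/k$ |

Summing over these arcs, with $z$ any middle vertex, put
$$y^0=\sum_{(v,z)}\kappa_{vz}\,e(h,v,z)+\sum_{(z,u)}\kappa_{zu}\,e(z,u,h'),$$
where the triples denote triangles. The digraph consists of the support of $y^0$, the arc $(h,h')$, and all arcs $(u_{ia},v_{jc})$.

Let $\omega=(\alpha,\beta)\in\mathbb Z_k^r\times\mathbb Z_k^r$. For $i=(p,g)\in I$, put $c_i=g+\alpha_p$ and $a_i=g+\beta_p$. Call the $r^2k^2$ arcs $(u_{i,a_j},v_{j,c_i})$ *active*, and put
$$y(\omega)=y^0+\sum_{(u,v)\text{ active}}\sigma_{uv},\qquad\sigma_{uv}=e_{uv}+e_{hh'}-e_{uh'}-e_{hv}.$$
The degrees of $y(\omega)$ are those of $y^0$.

Replace $s$ by $rk$ copies, and each of $h,h'$ by $rk^2$ copies. All degrees are now at most $5r$. The arcs follow the cyclic order of the types $\{u,h\}$, $\{v,h'\}$, middle. Stretch every vertex of the first type to a path with $K-2$ vertices. The short cycles are then exactly the former triangles. The resulting digraph $D$ does not depend on $\omega$ and has at most $3Krk^2\le n$ vertices. Divide $y(\omega)$ by $5Kr$ to obtain $x(\omega)$.

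Give weight 1 to the active arcs and weight 0 to the others. Then $w\cdot x(\omega)=rk^2/(5K)$. A short cycle has at most one active arc. If it has one, it contains some $z_{i,c_i}$, some $z'_{j,a_j}$, or a copy of $s$. Hence $\mathrm{CF}\le3rk$, and $x(\omega)$ must be cut off.

Let $\omega$ be uniform on an $(r/k^3)$-large subset. At most $r/k$ of its coordinates are $(1/k)$-biased. We work before copying and stretching. For $i=(p,g)$ and $j=(p',g')$, close the active arc of $(i,j)$ to a triangle through:

- $z_{i,c_i}$, if $\alpha_p$ is unbiased;
- $z'_{j,a_j}$, if $\alpha_p$ is biased and $\beta_{p'}$ is unbiased;
- $s$, otherwise.

The expected use of every arc is within its capacity. Indeed, if $\alpha_p$ is unbiased, then $(v_{jc},z_{ic})$ is used with probability $\Pr[c_i=c]\le2/k$. Exactly $r$ indices $j$ have $a_j=a$, so $(z_{ic},u_{ia})$ has expected use at most $2r/k$. The arcs at $z'_{ja}$ are bounded symmetrically. An arc at $s$ is used at most once for each biased coordinate.

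Finally,
$$e(h,v,z)+e(z,u,h')+\sigma_{uv}=e(u,v,z)+e(h,h',z).$$
The triangles of $y^0$ therefore absorb all the terms $\sigma_{uv}$ in the average, so $\mathbb E\,y(\omega)$ is a non-negative combination of triangles. By Lemma 1(a), $\mathbb E\,x(\omega)$ is a convex combination of packings, and these lie in $D$. The argument of Lemma 4(a) shows that more than $2^{r/k^3}$ constraints are needed. □

## 4. The Cardinality Constrained Cycle and Chain Problem

Models for the CCCCP can be assembled from a cycle model and a chain model [6]. The two parts are linked only by requiring that, at each patient–donor pair, the cycle load and the chain load sum to at most 1. Theorem 3 controls exactly these loads.

**Corollary 2.** *Let $K=3$. Take the LP relaxation of any chain model, with any chain cap, whose loads and objective are non-negative. With patient weights, combining it with Model 2 gives the same bound as combining it with Model 1. With non-negative arc weights, the bound is at most $3/2$ times as large.*

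*Proof.* Keep the chain variables fixed, and replace $x$ by the solution in Theorem 3(a) or 3(b). No cycle load increases, so the linking constraints still hold. In the first case the objective is unchanged. In the second, at least $2/3$ of it is retained. Conversely, by Lemma 2, each solution of Model 1 gives a solution of Model 2 with the same loads and weight. □

The lower bounds also carry over to formulations with separate arc variables for cycles and chains, such as that of [3], with $n$ the number of pairs. Setting the chain variables to zero gives an arc formulation for the CCMcP of no greater size. Instances in which no arc leaves an altruistic donor show that its ratio is no greater.

## 5. Future research directions

Theorem 1 does not determine the number of constraints when $\rho$ grows with $n$ in two cases: $K=4$ with arc weights, and $K\ge4$ with unit weights. In both, the logarithm lies between $\Omega(n)$ and $O(n+n^2/\rho)$. The best dependence on $\rho$ in Theorem 9 is also open.

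Our results concern LP bounds and numbers of constraints, and we have not measured running times. For $K=3$, a branch-and-cut method based on the wedge constraints needs no cycle variables. With patient weights, it has the root bound of the cycle formulation. It would be useful to compare such a method with those evaluated in [6].
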